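\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\sv}{\mathrm{sv}}
\newcommand{\pmm}{\mathrm{PMM}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{\textbf{A Berry--Esseen theorem for predictive mean matching imputation in survey sampling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
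\maketitle

\begin{abstract}
Predictive mean matching chooses donors by a regression fitted to the same outcomes that are then donated. The existing limit theory for the imputed mean relies on rounding the fitted coefficients, requires a predictive mean with a density, and gives no rate. We approximate the distribution of the unrounded estimator by an explicit normal mixture, with Kolmogorov error $O(n^{-1/2})$. The bound holds for general noninformative designs and all sampling fractions. If the outcome has a continuous component, it needs no density for the covariates or the predictive mean, and it is uniform in the regression coefficient. Under a mild density condition we deduce a Berry--Esseen theorem with a closed-form variance, which covers continuous, semicontinuous and integer-valued outcomes. Examples show that the rate is optimal and that the limit need not be normal without the density condition.
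\end{abstract}

\section*{1. Introduction}

Predictive mean matching (Rubin, 1986; Little, 1988) is a standard hot deck method for survey items with missing values. A regression is fitted to the respondents, and each nonrespondent receives the outcome of the respondent whose fitted value is closest to its own. Because only observed values are imputed, the method is often used for binary, count and semicontinuous items.

Matching on observed covariates has a well-developed theory. Chen and Shao (2000) studied nearest neighbor imputation in surveys, Abadie and Imbens (2006) and Chen and Han (2024) obtained normal limits and their variances, and Liu et al.\ (2026) treated mass imputation with nonnegligible sampling fractions. Shi et al.\ (2024) gave Kolmogorov bounds for bias-corrected matching on covariates or their ranks. Their distance to the limiting normal law tends to zero when the number of matches diverges.

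Less is known when the matching variable is fitted by regression. Theorem 2 of Yang and Kim (2017; see also Yang and Kim, 2020) states that the predictive mean matching estimator is asymptotically normal, provided that the sampling fraction vanishes and the predictive mean has a density bounded above and below. As in Abadie and Imbens (2016), the argument defers to Andreou and Werker (2012). That technique applies to coefficients rounded to a grid of mesh proportional to $n^{-1/2}$, with the proportionality constant sent to zero after $n\to\infty$. He and Han (2023), Ulloa-P\'erez et al.\ (2024) and Galvao et al.\ (2026) use the same device. It does not describe the estimator that is computed in practice, and it gives no error bound.

This article strengthens Theorem 2 of Yang and Kim (2017) in two directions. First, we obtain the optimal rate $n^{-1/2}$, without logarithmic factors, for a single donor and unrounded coefficients fitted on the same sample. We know of no earlier rate for this estimator. Second, we remove the conditions on the density of the predictive mean and on the sampling fraction. The approximating law is then a normal mixture, and it remains valid for discrete, weak or irrelevant predictors. In return we assume four moments and a bounded analytic mean function, we restrict attention to noninformative sampling, and we need some source of smoothness, which may be the outcome or a single covariate.

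The proof works at each possible value of the fitted coefficient, where the donors no longer depend on the outcomes. It draws on the Kac--Rice representation of the density of an M-estimator (Skovgaard, 1990; Almudevar et al., 2000) and on the Fourier approach to conditional limit theorems (Bartlett, 1938; Klein et al., 2019). For discrete outcomes we show that respondents who donate to nobody supply a conditional Cram\'er condition, in the spirit of G\"otze and Hipp (1983).

Section 2 describes the estimator and the assumptions. Section 3 states the two approximations, Section 4 shows that they are sharp, and Section 5 concludes. The proofs are in the Appendix.

\section*{2. Basic Set-up}

Unit $i$ of a population of size $N$ has covariates $x_i$, an outcome $y_i$ and a response indicator $\delta_i$. The covariates include any design variables. The target is $\mu=N^{-1}\sum_{i=1}^N y_i$. A sample $A$ of nominal size $n\le N$ is drawn with inclusion probabilities $\pi_i$, and it splits into respondents $A_R$ and nonrespondents $A_M$. Put $f=n/N$ and $\omega_i=f/\pi_i$. Let $\cX$ be the $\sigma$-field generated by the covariates, the inclusion probabilities and $A$. The covariates may be random or fixed. Throughout, $c_0$ and $C_0$ are positive constants.

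\begin{assumption}[Missing at random and noninformative sampling]\label{a1}
Given $\cX$, the variables $\delta_1,\ldots,\delta_N,y_1,\ldots,y_N$ are independent, and the distributions of $\delta_i$ and $y_i$ depend only on $x_i$. The response probability $p(x)$ lies in $[c_0,1-c_0]$. For some $\beta^*\in\mathbb R^q$, $E(y\mid x)=m(x;\beta^*)$. The error $e=y-m(x;\beta^*)$ satisfies $\sigma^2(x)=E(e^2\mid x)\ge c_0$ and $E(e^4\mid x)\le C_0$.
\end{assumption}

Let $\dot m=\partial m/\partial\beta$, and let $g(x;\beta)\in\mathbb R^q$ be a given function, for example $g=\dot m$. The estimator is computed in two steps.

\begin{description}
\item[Step 1.] Let $\hat\beta$ solve
\begin{equation}\label{score}
S_N(\beta)=n^{-1/2}\sum_{i\in A_R}\omega_i g(x_i;\beta)\{y_i-m(x_i;\beta)\}=0.
\end{equation}
\item[Step 2.] For a given $\beta$, sort the sample by $m(x_i;\beta)$, breaking ties by the unit labels. The donor $j(1)$ of $j\in A_M$ is the nearer of the first respondent to its left and the first to its right; the left one is taken if they are equally near. Put
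\[
\hat\mu_{\pmm}(\beta)=\frac1N\Big(\sum_{i\in A_R}\frac{y_i}{\pi_i}+\sum_{j\in A_M}\frac{y_{j(1)}}{\pi_j}\Big).
\]
\end{description}
We study $T=n^{1/2}\{\hat\mu_{\pmm}(\hat\beta)-\mu\}$, defined arbitrarily if a step cannot be carried out. Write $m_i=m(x_i;\beta^*)$, $\dot m_i=\dot m(x_i;\beta^*)$, $z_i=\omega_ig(x_i;\beta^*)$ and $\sigma_i^2=\sigma^2(x_i)$. Let $\sv(\cdot)$ denote the smallest singular value.

\begin{assumption}\label{a2}
On $\cB=\{\beta:|\beta-\beta^*|<c_0\}$, $m(x;\cdot)$ is real analytic, and $m$, $g$ and their first two derivatives in $\beta$ are bounded by $C_0$. With probability at least $1-C_0n^{-1/2}$, the equation in Step 1 has at most one solution.
\end{assumption}

\begin{assumption}\label{a3}
With probability at least $1-C_0n^{-1/2}$: (i) $|A|\le C_0n$ and $c_0\le\omega_i\le C_0$ for $i\in A$; (ii) $\sv\{n^{-1}\sum_{i\in A}p(x_i)z_i\dot m_i^\T\}\ge c_0$.
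\end{assumption}

Assumption \ref{a3} involves neither joint inclusion probabilities nor a central limit theorem for the design. The next assumption names the source of smoothness.

\begin{assumption}\label{a4}
One of the following holds.
\begin{enumerate}
\item[(a)] For every $x$, the distribution of $y$ given $x$ is at least $c_0$ times a probability distribution with density bounded by $C_0$.
\item[(b)] The outcome is integer valued, and $x=(u,x^-)$ with $u\in[0,1]$. Given $A$ and all the $x_i^-$ and $\pi_i$, the $u_i$ are independent with densities bounded by $C_0$. For $\beta\in\cB$, the first two derivatives of $m$ and $g$ in $u$ are bounded by $C_0$, and $|\partial m/\partial u|\ge c_0$.
\item[(c)] The zero on the right of (\ref{score}) is replaced by $n^{-1/2}(\log n)U$, where $U$ is an independent standard normal vector.
\end{enumerate}
\end{assumption}

Cases (a) and (b) concern the usual estimator. Case (a) covers continuous and semicontinuous outcomes. Case (b) covers binary and count outcomes with one continuous predictor. Case (c) is a fallback for all other outcomes, and it moves $\hat\beta$ by only $O_p(n^{-1}\log n)$.

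\section*{3. Main Result}

\subsection*{3.1 A normal mixture approximation}

Let $d_{ij}(\beta)$ indicate that $i$ is the donor of $j$ at $\beta$. For $i\in A_R$, put $a_i(\beta)=\omega_i+\sum_{j\in A_M}\omega_jd_{ij}(\beta)-f$. Then
\begin{equation}\label{decomp}
n^{1/2}\{\hat\mu_{\pmm}(\beta)-\mu\}=D_N+n^{-1/2}\Big\{\sum_{i\in A_R}a_i(\beta)e_i-f\sum_{i\notin A_R}e_i+\sum_{j\in A_M}\omega_j(m_{j(1)}-m_j)\Big\}.
\end{equation}
Here sums over $i\notin A_R$ run over the rest of the population, and
\[
D_N=\frac{n^{1/2}}{N}\Big(\sum_{i\in A}\frac{m_i}{\pi_i}-\sum_{i=1}^Nm_i\Big)
\]
is the Horvitz--Thompson error for the true predictive mean. Define
\begin{gather*}
J=\frac1n\sum_{i\in A_R}z_i\dot m_i^\T,\qquad
\Sigma=\frac1n\sum_{i\in A_R}\sigma_i^2z_iz_i^\T,\qquad
\Delta(\beta)=\frac1n\sum_{j\in A_M}\omega_j(\dot m_j-\dot m_{j(1)}),\\
\gamma(\beta)=\frac1n\sum_{i\in A_R}\sigma_i^2a_i(\beta)z_i,\qquad
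\nu(\beta)=\frac1n\sum_{i\in A_R}\sigma_i^2a_i(\beta)^2+\frac{f^2}n\sum_{i\notin A_R}\sigma_i^2,
\end{gather*}
and
\begin{equation}\label{lv}
\Lambda=J^{-1}\Sigma(J^{-1})^\T,\qquad \ell=\Delta+J^\T\Sigma^{-1}\gamma,\qquad v=\nu-\gamma^\T\Sigma^{-1}\gamma .
\end{equation}
None of these quantities involves the outcomes. Given $\cX$ and the response indicators, draw $H\sim\N(0,\Lambda)$ and $Z\sim\N(0,1)$ independently, and put
\[
\tilde\beta=\beta^*+n^{-1/2}H,\qquad T^\circ=D_N+\ell(\tilde\beta)^\T H+v(\tilde\beta)^{1/2}Z .
\]
Set $T^\circ=0$ if $J$ is singular or $\tilde\beta\notin\cB$.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a4}, there is a constant $C$, depending only on $c_0$, $C_0$ and $q$, such that
\[
\sup_t|\pr(T\le t)-\pr(T^\circ\le t)|\le Cn^{-1/2}.
\]
\end{theorem}

This is a finite-sample bound, so the model and the design may change with $n$. Under Assumption \ref{a4}(a), the predictive mean may have atoms, gaps or a singular distribution, and the true slopes may be zero or arbitrarily close to zero.

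\subsection*{3.2 Normal approximation}

To reduce the mixture to a single normal law, we need $\ell$ and $v$ to be nearly constant.

\begin{assumption}\label{a5}
(i) The $x_i$ are independent and identically distributed in the population. There is a function $\omega(x)\in[c_0,C_0]$ with $E\max_{i\in A}|\omega_i-\omega(x_i)|\le C_0n^{-1/2}$. The sampled covariates can be coupled with $n$ independent draws from a distribution $P_s$ so that the two unordered lists differ by at most $C_0n^{1/2}$ insertions and deletions in expectation. Write $E_s$ for expectation under $P_s$.

(ii) Let $\phi$ be $1$ or a product of at most four factors chosen from $p$, $\omega$, $\sigma^2$ and the coordinates of $g(\cdot;\beta^*)$ and $\dot m(\cdot;\beta^*)$. For $\beta\in\cB$, the signed measure $E_s[\phi(x)1\{m(x;\beta)\in dt\}]$ has a density $\varrho_{\phi,\beta}$, and for all real $s$,
\[
\int|\varrho_{\phi,\beta}(t+s)-\varrho_{\phi,\beta^*}(t)|\,dt\le C_0(|s|+|\beta-\beta^*|).
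\]
\end{assumption}

Part (i) holds for simple random sampling, with $\omega=1$. It holds for Poisson sampling with $\pi_i=f/\omega(x_i)$ and $E\{1/\omega(x)\}=1$, where $P_s$ has density $1/\omega$ with respect to the population distribution. It also holds for the corresponding stratified design with a fixed set of strata.

Part (ii) lets the density jump or vanish. By a change of variables, it is enough to have one bounded covariate $u$ with two properties: $\partial m/\partial u$ is bounded away from zero and Lipschitz in $(u,\beta)$; and the conditional density of $u$ and the listed factors have uniformly bounded variation in $u$.

Evaluate $m$, $\dot m$ and $g$ at $\beta^*$, and put $z=\omega g$. Define
\[
r_k=\frac{E_s\{(1-p)\omega^k\mid m\}}{E_s(p\mid m)}\quad(k=1,2),\qquad
J_*=E_s(pz\dot m^\T),\qquad \Delta_*=E_s[\{(1-p)\omega-pr_1\}\dot m],
\]
\begin{equation}\label{V}
V=E_s\Big[p\sigma^2\Big\{(\omega+r_1-f+\Delta_*^\T J_*^{-1}z)^2+r_2+\tfrac12r_1^2-f^2\Big\}\Big]+fE(\sigma^2).
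\end{equation}

\begin{theorem}\label{t2}
Under Assumptions \ref{a1}--\ref{a5}, there is a constant $C$, depending only on $c_0$, $C_0$ and $q$, such that
\[
\sup_t|\pr(T\le t)-\pr(D_N+V^{1/2}Z\le t)|\le Cn^{-1/2}.
\]
Hence, if $D_N$ is within Kolmogorov distance $\rho_n$ of $\N(0,V^m)$, then
\begin{equation}\label{BE}
\sup_t\big|\pr\{T\le t(V^m+V)^{1/2}\}-\Phi(t)\big|\le Cn^{-1/2}+\rho_n .
\end{equation}
The term $\rho_n$ can be omitted under simple random sampling, with $V^m=(1-f)\var(m)$, and under the Poisson design above, with $V^m=E\{(\omega-f)m^2\}$.
\end{theorem}

In (\ref{V}), the term $\Delta_*^\T J_*^{-1}z$ is the effect of estimating $\beta^*$. The terms $r_2+r_1^2/2$ are the cost of using one donor. For equal weights they agree with the calculation of Abadie and Imbens (2006) for a scalar covariate.

\subsection*{3.3 Comparison with the earlier variance formula}

Let stars denote the population counterparts of the quantities in (\ref{lv}), given in Section A5. Then
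\[
V=\nu_*-\gamma_*^\T\Sigma_*^{-1}\gamma_*+\ell_*^\T\Lambda_*\ell_* .
\]
The adjustment in Theorem 2 of Yang and Kim (2017) has this form with $E(\dot m)$ in place of $\ell_*$. The two agree under simple random sampling with $f\to0$, $g=\dot m$ and constant $\sigma^2$, but they differ in general.

For example, take $m=\beta x$ with $\beta^*>0$, $x$ uniform on $[1,2]$, $g=\sigma^2=x$ and constant $p$, under the same design. The donors are the same for all $\beta>0$, so estimating $\beta^*$ cannot change the limit. Here $\Delta_*=0$, and indeed $V=\nu_*$. Using $E(\dot m)$ instead would add
\[
\frac1p\left\{\frac{(Ex)^2Ex^3}{(Ex^2)^2}-\frac{(Ex^2)^2}{Ex^3}\right\}>0 .
\]

\section*{4. Sharpness}

The rate in (\ref{BE}) cannot be improved. Consider logistic regression on independent uniform covariates with nonzero slopes, a constant response probability, and simple random sampling with $N=2n$. Theorem \ref{t2} applies through Assumption \ref{a4}(b). The variable $2n^{1/2}T$ is an integer, so $T$ never falls in $(0,n^{-1/2}/2)$. The approximating normal law gives that interval a probability of order $n^{-1/2}$.

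Nor can the mixture in Theorem \ref{t1} be replaced by a normal law.

\begin{proposition}\label{p1}
Let $x=(x_1,x_2)$ be uniform on $[-1,1]^2$, let $y\sim\N(0,1)$ be independent of $x$, and let $p(x)=1/4+x_1^2/2$. Fit $m=\beta_0+\beta_1x_1+\beta_2x_2$ by least squares, under simple random sampling with $f\to0$. Then $T\to w(\Theta)^{1/2}Z$ in distribution, where
\[
w(\theta)=\tfrac32E(1/p_\theta)-\tfrac12E(p),\qquad p_\theta=E\{p(x)\mid\theta^\T x\},
\]
and $\Theta$ is the direction of a nondegenerate centered normal vector independent of $Z$. This limit is not normal.
\end{proposition}

\section*{5. Discussion}

Although the donors change discontinuously with the fitted coefficients, the normal approximation for predictive mean matching has the same order of accuracy as that for a sample mean. When the predictors carry no signal, the direction of matching is determined by noise, and Theorem \ref{t1} describes the resulting distribution with the same accuracy.

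Our results concern the estimator standardized by its true variance. We have not obtained a rate for studentized or replication-based intervals. Informative sampling and misspecified mean functions are also outside Assumption \ref{a1}.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

The positive constants $c,c',C,c_1,\ldots$ depend only on $(c_0,C_0,q)$, and $c,c',C$ may change between occurrences. We may assume that $n$ is large. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$, with constants depending only on $(k,c_0,C_0,q)$. We write $\varphi_\Sigma$ for the $\N(0,\Sigma)$ density. Sums involving donors are zero if $A_R$ is empty.

\section*{A1 Matching at a fixed coefficient}

Define
\[
\Gamma(\beta)=\sum_{j\in A_M}|m(x_{j(1)};\beta)-m(x_j;\beta)|,\qquad
\Omega(\beta)=\frac1n\sum_{i\in A_R}\sigma_i^2\binom{z_i}{a_i(\beta)}\binom{z_i}{a_i(\beta)}^{\!\T}.
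\]
Under Assumption \ref{a3}(i), the bound $|J^\T b|\le Cn^{-1}\sum_{A_R}|b^\T z_i|$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{span}
\sv(J)\ge c_0/4\quad\Longrightarrow\quad |A|\ge cn\ \text{ and }\ \sv\Big(\sum_{i\in A_R}z_iz_i^\T\Big)\ge cn .
\end{equation}

\begin{lemma}\label{l1}
Fix $\beta\in\cB$, and condition on a value of $\cX$ satisfying Assumption \ref{a3}(i). Then $E\Gamma(\beta)\le C$. Outside an event of negligible probability, $\sv(J)\ge c_0/4$ implies
\begin{equation}\label{good}
\sum_{i\in A_R}|a_i(\beta)|^3\le Cn,\qquad \max_{i\in A_R}|a_i(\beta)|\le n^{1/8},\qquad \sv\{\Omega(\beta)\}\ge c .
\end{equation}
\end{lemma}

\begin{proof}
Consider a gap between consecutive sorted predictive means. The $k$th unit on one side can have its donor on the other side only if all $k$ units up to the gap are nonrespondents. The expected number of matches crossing the gap is therefore at most $2/c_0$. The gaps sum to at most $2C_0$, which bounds $E\Gamma$.

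A respondent can donate only to the two adjacent runs of nonrespondents. Bound the $\delta_i$ below by independent Bernoulli$(c_0)$ variables. The sum of the cubed run lengths is then at most a sum of $|A|+1$ independent cubed geometric variables, and the longest run is at most the largest of these geometric variables. Rosenthal's inequality, at arbitrarily high orders, and a union bound give the first two claims in (\ref{good}).

For the third, consider the seminorm $\|(b,\tau)\|=\{n^{-1}\sum_{A_R}(b^\T z_i+\tau a_i)^2\}^{1/2}$. By the first claim it is at most $C$ on the unit sphere. By (\ref{span}) it is at least $c$ on the part of the sphere where $|\tau|\le\tau_0$, for a small constant $\tau_0$.

Now fix a unit vector with $|\tau|\ge\tau_0$, and cut the sorted sample into blocks of five. Under the response pattern $11011$, the middle unit $j$ of a block takes a donor $i$ that is determined by $\cX$, and $a_i=\omega_i+\omega_j-f$. Under the pattern $11111$, the same unit has $a_i=\omega_i-f$. Neither value depends on other blocks. One of the two patterns thus forces $|b^\T z_i+\tau a_i|\ge c_0\tau_0/2$, and it has probability at least $c_0^5$. By Hoeffding's inequality, $\|(b,\tau)\|\ge c$ except with negligible probability. Apply this to a sufficiently fine net of constant size, and use $\sigma_i^2\ge c_0$.
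\end{proof}

\section*{A2 Smoothness of the estimating function}

In cases (a) and (c) of Assumption \ref{a4}, let $\cH=\cX$. In case (b), let $\cH$ be generated by $A$ and all the $x_i^-$ and $\pi_i$. Given $\cH$, the units are independent. Put $J_0=E(J\mid\cH)$.

The matrix in Assumption \ref{a3}(ii) has conditional mean $J_0$. By Hoeffding's inequality, with probability $1-O(n^{-1/2})$, Assumption \ref{a3}(i) holds and $\sv(J_0)\ge c_0/2$. Throughout Sections A2--A4 we condition on such a value of $\cH$.

Write $\beta_h=\beta^*+n^{-1/2}h$ for $h$ in $\cB_n=\{h:|h|<\log^2n\}$, and put
\[
\Psi(h)=S_N(\beta_h),\qquad T_h=n^{1/2}\{\hat\mu_{\pmm}(\beta_h)-\mu\}.
\]
Let $\cE(h)$ be the event that $\sv(J)\ge c_0/4$ and (\ref{good}) holds at $\beta_h$. Its complement has negligible probability, by Hoeffding's inequality and Lemma \ref{l1}.

\begin{lemma}\label{l2}
Suppose that Assumption \ref{a4}(a) or (b) holds, and fix $h\in\cB_n$. On an enlarged probability space there are a $\sigma$-field $\cG$ and an event $G\in\cG$, with $\pr(G^c)$ negligible, having the following property. On $G$ there are $M\ge cn$ disjoint $\cG$-measurable groups of $q$ respondents each, such that, given $\cG$:

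(i) the data of all other units are fixed, the data of different groups are independent, and $|e_i|\le C$ within the groups;

(ii) for fixed $\Psi^0$ and $T^0$,
\[
\Psi(h)=\Psi^0+n^{-1/2}\sum_{l=1}^M\xi_l,\qquad T_h=T^0+n^{-1/2}\sum_{l=1}^M\zeta_l,
\]
where $(\xi_l,\zeta_l)$ depends only on group $l$ and is bounded by $C$, and $\xi_l$ has a density on $\mathbb R^q$ bounded by $C$.
\end{lemma}

\begin{proof}
We use the following selection rule. Suppose that at most $Cn$ vectors $b_i$ of norm at most $C$ satisfy $\sv(\sum b_ib_i^\T)\ge cn$. Then they contain $c'n$ disjoint groups of $q$ vectors, each forming a matrix with $\sv\ge c'$. Indeed, the hypothesis survives the removal of a small fraction of the vectors, with $c$ halved. As long as it holds, every proper subspace is at distance at least a constant from some remaining vector. The groups can therefore be chosen greedily.

\emph{Case (a).} By the moment bound, there is a constant $B$ such that $e_i$ can be generated as follows. With probability $c_0/2$ the unit is flagged, and $e_i$ is drawn from a density on $[-B,B]$ bounded by $2C_0$. Otherwise it is drawn from the remaining part of its distribution.

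By (\ref{span}) and Hoeffding's inequality, the vectors $b_i=\omega_ig(x_i;\beta_h)$ of the flagged respondents satisfy the hypothesis of the rule, except with negligible probability. Since $\sum|a_i(\beta_h)|\le Cn$, they still do after we discard those with $|a_i(\beta_h)|$ above a large constant. Select the groups. Let $\cG$ be generated by $\cX$, the response indicators, the flags and the errors outside the groups. By (\ref{decomp}), the sums $\xi_l=\sum b_ie_i$ and $\zeta_l=\sum a_i(\beta_h)e_i$ over group $l$ have the required properties.

\emph{Case (b).} The predictive means at $\beta_h$ are almost surely distinct. Toss a fair coin for each sampled unit, and call a respondent with heads a \emph{candidate}. Sort the sampled noncandidates by predictive mean. Let $\cV$ be the union of the open intervals between consecutive noncandidates that are both respondents. Call a candidate \emph{free} if its predictive mean lies in $\cV$. A responding noncandidate separates it from each nonrespondent. Hence free candidates can move within $\cV$ without changing any donor.

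Put $\psi_i(u)=\omega_ig(u,x_i^-;\beta_h)\{y_i-m(u,x_i^-;\beta_h)\}$ and $b_i=\psi_i'(u_i)$. Then $E(b_i\mid\cX)=-z_i\,\partial m(x_i;\beta_h)/\partial u+o(1)$. For any unit vector $b$, it follows that
\[
E\{(b^\T b_i)^21(|y_i|\le B)\mid\cX\}\ge c_0^2(b^\T z_i)^2-CB^{-2}-o(1).
\]
A unit is free if it is a candidate and both of its neighbors in the sorted sample are respondents with tails. Given $\cX$, these events have probability at least $(c_0/2)^3$, except at the two ends. They are independent of the outcomes, and they are independent along each residue class of ranks modulo three. Fix $B$ large. By (\ref{span}) and Hoeffding's inequality, the free candidates with $|y_i|\le B$ satisfy
\begin{equation}\label{free}
\sv\Big(\sum b_ib_i^\T\Big)\ge cn,
\end{equation}
except with negligible probability.

Let $\cG_0$ be generated by $\cH$, the set of candidates and the data of all other units. It determines $\cV$. Given $\cG_0$, the pairs $(u_i,y_i)$ of the candidates are independent, with densities at most $C_0/c_0$ with respect to Lebesgue measure times counting measure. Partition $[0,1]$ into intervals of length $\alpha$. For such an interval $K$ and an integer $|y|\le B$, call
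\[
\{u\in K:m(u,x_i^-;\beta_h)\in\cV\}\times\{y\}
\]
a \emph{box} of candidate $i$. Call it \emph{light} if its probability given $\cG_0$ is below $\theta\alpha/(2B+1)$. Each candidate falls in a light box with probability at most $\theta$. So at most $2\theta C_0n$ candidates do, except with negligible probability.

Discard these candidates, and replace each remaining $b_i$ in (\ref{free}) by the value of $\psi_i'$ at the midpoint of its interval. If $\theta$ and $\alpha$ are below suitable constants, (\ref{free}) persists with $c$ halved. Select the groups. The selection depends only on $\cG_0$ and the boxes, and its constant $c'$ does not depend on $\alpha$.

Let $\cG$ be generated by $\cG_0$, the box of each candidate (if any), and the data of the candidates outside the groups. Given $\cG$, the selected $u_i$ are independent with densities at most $C/(\theta\alpha)$. Put $\xi_l=\sum\psi_i(u_i)$, summed over group $l$. On the product of the $q$ intervals, the Jacobian of this map is within $C\alpha$ of a matrix with $\sv\ge c'$. For a small constant $\alpha$, the map is injective and its determinant is bounded away from zero. Hence $\xi_l$ has a bounded density. Finally, $\cG$ determines all outcomes and all donors, so we may take $\zeta_l=0$.
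\end{proof}

\section*{A3 A local approximation}

Let $\cE_1=\{\max_{A_R}|e_i|\le n^{3/8}\}$, so that $\pr(\cE_1^c)\le Cn^{-1/2}$. Let $U$ be an independent standard normal vector, let $k_\epsilon$ be the density of $\epsilon U$, and put $\epsilon_n=n^{-1/2}\log n$. In cases (a) and (b), take any $0<\epsilon\le\epsilon_n$ and take $G$ from Lemma \ref{l2}. In case (c), take $\epsilon=\epsilon_n$ and let $G$ be the sure event. Define two measures on the real line:
\begin{align*}
\lambda_{h,\epsilon}(I)&=E\big[1(T_h\in I)1_{\cE_1\cap G}\,k_\epsilon\{\Psi(h)\}\big],\\
\lambda_h^\circ(I)&=E\big[1_{\cE(h)}\,\varphi_\Sigma(Jh)\,1\{D_N+\ell(\beta_h)^\T h+v(\beta_h)^{1/2}Z\in I\}\big].
\end{align*}

\begin{lemma}\label{l3}
Uniformly in $h\in\cB_n$, in $\epsilon$ as above and in half-lines $I$,
\[
|\lambda_{h,\epsilon}(I)-\lambda_h^\circ(I)|\le Cn^{-1/2}e^{-c|h|}+\text{a negligible term}.
\]
\end{lemma}

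\begin{proof}
\emph{Step 1: smoothing.} Let $L=c_3n^{1/2}$ and $F_t(x)=\pr(x+Y/L\le t)$, where $Y$ has characteristic function $(1-|\tau|)_+$. If $\lambda_1$ and $\lambda_2$ are finite positive measures and $\lambda_2$ has density at most $K$, then
\[
\sup_t|(\lambda_1-\lambda_2)(-\infty,t]|\le2\sup_t\Big|\int F_t\,d(\lambda_1-\lambda_2)\Big|+CK/L .
\]
This is Lemma 1 in Section XVI.3 of Feller (1971), whose proof does not require equal masses. The density of $\lambda_h^\circ$ is at most $Ce^{-c|h|^2}$. It therefore suffices to prove the asserted bound for $\int F_t\,d(\lambda_{h,\epsilon}-\lambda_h^\circ)$. Right half-lines follow by also letting $t\to\infty$.

For a complex measure $\lambda$ with all exponential moments, write $\hat\lambda(\tau)=\int e^{\ii\tau x}\,d\lambda(x)$. Then
\begin{equation}\label{inv}
\sup_t\Big|\int F_t\,d\lambda\Big|\le C\sup_{\tau\in\mathbb C,\,|\tau|\le2}|\hat\lambda(\tau)|+C\int_{-L}^L|\hat\lambda(\tau)|\,d\tau .
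\end{equation}
To see this, put $\lambda'=\lambda-\hat\lambda(0)\N(0,1)$, which has mass zero. Fourier inversion gives $|\int F_t\,d\lambda'|\le\int_{-L}^L|\hat\lambda'(\tau)/\tau|\,d\tau$, and Schwarz's lemma bounds the integrand for $|\tau|\le1$. The left side of (\ref{inv}) is unchanged when $\lambda$ is translated.

Inverting the Fourier transform of $k_\epsilon$ gives
\begin{equation}\label{four}
\int F_t\,d\lambda_{h,\epsilon}=(2\pi)^{-q}\int e^{-\epsilon^2s^\T s/2}\,E\big\{F_t(T_h)e^{\ii s^\T\Psi(h)}1_{\cE_1\cap G}\big\}\,ds .
\end{equation}
Split the integral at the cube $\cC=\{|s|_\infty\le c_2n^{1/2}\}$. We choose $c_2$ first, as required in Step 3, and then $c_3\le c_2$, as required in Step 2.

\emph{Step 2: high frequencies.} In case (c), the Gaussian factor makes the integral over $\cC^c$ negligible. In cases (a) and (b), condition on $\cG$, noting that $\cE_1\cap G\in\cG$. Every projection of $\xi_l$ is bounded and has a bounded density. Hence $|E\exp(\ii n^{-1/2}s^\T\xi_l)|\le1-2c$ for $s\notin\cC$. Put
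\[
\chi_l(s,\tau)=E\exp\{\ii n^{-1/2}(s^\T\xi_l+\tau\zeta_l)\}.
\]
If $c_3$ is small, then $|\chi_l(s,\tau)|\le1-c$ for $s\notin\cC$ and complex $|\tau|\le L$. For each such $\tau$, Plancherel's identity gives $\int|\chi_l(s,\tau)|^2ds\le Cn^{q/2}$. Thus
\[
\int_{\cC^c}\prod_{l=1}^M|\chi_l(s,\tau)|\,ds\le Cn^{q/2}(1-c)^{M-2}.
\]
By (\ref{inv}), applied after centering at $T^0$, the contribution of $\cC^c$ to (\ref{four}) is negligible.

\emph{Step 3: low frequencies.} The cube has polynomial volume, so replacing $1_G$ by $1_{\cE(h)}$ on it has negligible cost. Now condition on $\cX$, the response indicators and $\{e_i:i\notin A_R\}$, and suppose that $\cE(h)$ holds. Put $\tilde z_i=\omega_ig(x_i;\beta_h)$ and $a_i=a_i(\beta_h)$. By (\ref{decomp}) and Taylor's theorem,
\[
\Psi(h)=n^{-1/2}\sum_{i\in A_R}\tilde z_ie_i-\eta,\qquad T_h=t_0+n^{-1/2}\sum_{i\in A_R}a_ie_i ,
\]
where $\eta$ and $t_0$ are conditionally fixed, $\eta=Jh+O(n^{-1/2}|h|^2)$, and
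\begin{equation}\label{t0}
t_0=D_N+\Delta(\beta_h)^\T h-fn^{-1/2}\sum_{i\notin A_R}e_i+O\big[n^{-1/2}\{\Gamma(\beta_h)+|h|^2\}\big].
\end{equation}
The covariance matrix $\tilde\Omega$ of $(\Psi(h),T_h)$ is $\Omega(\beta_h)+O(n^{-1/2}|h|)$. Its eigenvalues therefore lie in $[c,C]$.

Let $(s,\tau)$ be complex, with real part in $\cC\times[-L,L]$ and imaginary parts bounded by $2$. Write $\rho$ for the norm of the real part. Put $w_i=\ii n^{-1/2}(s^\T\tilde z_i+\tau a_i)$ and
\[
\phi_i=E\{e^{w_ie_i}1(|e_i|\le n^{3/8})\},\qquad \tilde\phi_i=e^{\sigma_i^2w_i^2/2}.
\]
By (\ref{good}), $|\mathrm{Re}\,w_i|\le Cn^{-3/8}$. Truncation changes the moments of orders $0$, $1$ and $2$ by $O(n^{-3/2})$, $O(n^{-9/8})$ and $O(n^{-3/4})$. Taylor's theorem for $|w_i|\le1$, and boundedness for $|w_i|>1$, give
\[
|\phi_i-\tilde\phi_i|\le C(|w_i|^3+n^{-3/2}),\qquad
|\phi_i|,|\tilde\phi_i|\le M_i=\exp\{\sigma_i^2\mathrm{Re}(w_i^2)/2+C|w_i|^3+Cn^{-3/2}\}.
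\]
Moreover $M_i\ge c$, and (\ref{good}) gives
\[
\sum\sigma_i^2\mathrm{Re}(w_i^2)\le C-c\rho^2,\qquad \sum|w_i|^3\le Cn^{-1/2}(1+\rho)^3 .
\]
For small $c_2$, it follows that $\prod M_i\le Ce^{-c\rho^2}$. Telescoping the products and using $\epsilon^2\le n^{-1/2}$, we obtain
\begin{equation}\label{cf}
\Big|e^{-\epsilon^2s^\T s/2}\prod\phi_i-\prod\tilde\phi_i\Big|\le Cn^{-1/2}e^{-c\rho^2}.
\end{equation}

Multiply the difference in (\ref{cf}) by $e^{-\ii s^\T\eta}$ and integrate over $\cC$. The integrand is entire. Choose $k$ with $|\eta_k|=|\eta|_\infty$, and shift the contour of $s_k$ by $-\ii\,\mathrm{sign}(\eta_k)$. This produces the factor $e^{-|\eta|_\infty}\le e^{-c|h|}$. The sides of the contour contribute $O(e^{-cn})$, as does the integral of $\prod|\tilde\phi_i|$ over $\cC^c$. Hence
\[
\Big|\int_{\cC}e^{-\ii s^\T\eta-\epsilon^2s^\T s/2}\prod\phi_i\,ds-\int_{\mathbb R^q}e^{-\ii s^\T\eta}\prod\tilde\phi_i\,ds\Big|
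\le Cn^{-1/2}e^{-c|h|-c(\mathrm{Re}\,\tau)^2}+Ce^{-cn}.
\]
Apply (\ref{inv}) after centering at $t_0$. Within the asserted error, the conditional contribution of $\cC$ to (\ref{four}) equals its Gaussian counterpart
\begin{equation}\label{gauss}
\varphi_{\tilde\Sigma}(\eta)\,E_ZF_t\big(t_0+\tilde\gamma^\T\tilde\Sigma^{-1}\eta+\tilde v^{1/2}Z\big).
\end{equation}
Here $\tilde\Sigma$ and $\tilde\gamma$ are the upper blocks of $\tilde\Omega$, and $\tilde v\ge c$ is the Schur complement of $\tilde\Sigma$.

\emph{Step 4: identification.} The function $x\mapsto EF_t(x+\tilde v^{1/2}Z)$ has three bounded derivatives. By Lindeberg's replacement argument, making the errors in (\ref{t0}) normal changes the mean of (\ref{gauss}) by at most $CNf^3n^{-3/2}e^{-c|h|^2}\le Cn^{-1/2}e^{-c|h|^2}$.

Next drop the remainder in (\ref{t0}), and replace $(\tilde\Omega,\eta)$ by $(\Omega(\beta_h),Jh)$. By the mean value theorem this costs at most $Cn^{-1/2}\{1+\Gamma(\beta_h)\}e^{-c|h|^2}$. The argument of $F_t$ is now conditionally normal, with mean $D_N+\ell(\beta_h)^\T h$ and variance $v(\beta_h)$. Take expectations on $\cE(h)$ and use $E\Gamma(\beta_h)\le C$ to obtain $\int F_t\,d\lambda_h^\circ$.
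\end{proof}

\section*{A4 Proof for Theorem 1}

It suffices to show that $\pr(T\in I)\ge\pr(T^\circ\in I)-Cn^{-1/2}$ for every half-line $I$, since the complement of $I$ then gives the reverse inequality.

\emph{Step 1: the root.} Put $\bar e=n^{-1}\sum_{A_R}|e_i|$ and
\[
W=|\Psi'(0)+J_0|+|\bar e-E\bar e|,\qquad \cE_2=\{W\le c_1\},\qquad c_1=c_0/8 .
\]
Since $E\Psi'(0)=-J_0$, we have $EW\le Cn^{-1/2}$. Hoeffding's inequality for the truncated summands shows that $\pr(\cE_1,W>c_1/2)$ is negligible. On $\cE_2$, for all $h\in\cB_n$,
\begin{equation}\label{jac}
|\Psi'(h)+J_0|\le W+Cn^{-1/2}|h|\le\sv(J_0)/2 .
\end{equation}
So $\Psi$ is injective on $\cB_n$ with a Lipschitz inverse. By the contraction principle, its image contains a ball of radius $c\log^2n$ about $\Psi(0)$. We have $E|\Psi(0)|^2\le C$, and Bernstein's inequality shows that $\pr\{\cE_1,|\Psi(0)|\ge c\log^2n\}$ is negligible. In cases (a) and (b), Assumption \ref{a2} now gives $\hat\beta=\beta_{\hat h}$ with $\hat h\in\cB_n$, except with probability $O(n^{-1/2})$.

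\emph{Step 2: change of variables.} On $\cE_1\cap\cE_2$, let $h_\epsilon$ be the solution of $\Psi(h)=\epsilon U$ in $\cB_n$, if there is one. Let $\chi(h)\ge0$ be a measurable function of $h$ and the data, and read $\chi(h_\epsilon)$ as zero when $h_\epsilon$ is undefined. Integrating over $U$ gives
\[
E\chi(h_\epsilon)=\int_{\cB_n}E\big[\chi(h)1_{\cE_1\cap\cE_2}\,k_\epsilon\{\Psi(h)\}\,|\det\Psi'(h)|\big]\,dh .
\]
By (\ref{jac}), $|\det J_0|\le|\det\Psi'(h)|\{1+C(W+n^{-1/2}|h|)\}$ and $|h_\epsilon|\le C\{|\Psi(0)|+\epsilon|U|\}$. For $0\le\chi\le1$, apply the identity to $\chi(h)+C(W+n^{-1/2}|h|)$ to get
\begin{equation}\label{KR}
E\chi(h_\epsilon)\ge|\det J_0|\int_{\cB_n}E\big[\chi(h)1_{\cE_1\cap\cE_2}\,k_\epsilon\{\Psi(h)\}\big]\,dh-Cn^{-1/2}.
\end{equation}

\emph{Step 3: passage to $\hat\beta$.} We claim that
\begin{equation}\label{lower}
\pr(T\in I)\ge|\det J_0|\int_{\cB_n}\lambda_h^\circ(I)\,dh-Cn^{-1/2}.
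\end{equation}
In case (c), take $\epsilon=\epsilon_n$ and $\chi(h)=1(T_h\in I)$. By Assumption \ref{a2}, $E\chi(h_\epsilon)\le\pr(T\in I)+Cn^{-1/2}$. Since $k_\epsilon\le Cn^{q/2}$, dropping $\cE_2$ from (\ref{KR}) has negligible cost. Lemma \ref{l3} then gives (\ref{lower}).

In cases (a) and (b), observe that the donors at $\beta$ are determined by the signs of
\[
m(x_i;\beta)+m(x_k;\beta)-2m(x_j;\beta)\qquad(i,j,k\in A,\text{ not necessarily distinct}).
\]
For $\alpha>0$, let $\cW_{ijk}(h)$ be the event that this sign is not constant on $\{\beta_{h'}:|h'-h|<\alpha\}$. An analytic function on a ball either vanishes identically or has a zero set of measure zero. By dominated convergence, for fixed $n$,
\begin{equation}\label{wall}
\int_{\cB_n}\pr\{\cW_{ijk}(h)\}\,dh\to0\qquad(\alpha\to0).
\end{equation}
Let $\chi(h)$ indicate that $T_h\in I$ and that no $\cW_{ijk}(h)$ occurs. Since $|h_\epsilon-\hat h|\le C\epsilon|U|$ when both exist,
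\[
\limsup_{\epsilon\to0}E\chi(h_\epsilon)\le\pr(T\in I)+Cn^{-1/2}.
\]
The integrand in (\ref{KR}) is at least
\[
\lambda_{h,\epsilon}(I)-E\big[1_{G\cap\cE_1\cap\cE_2^c}\,k_\epsilon\{\Psi(h)\}\big]-\sum_{i,j,k}E\big[1_{G\cap\cW_{ijk}(h)}\,k_\epsilon\{\Psi(h)\}\big].
\]

By Lemma \ref{l2}, integrating $k_\epsilon\{\Psi(h)\}$ over the data of any one group gives at most $Cn^{q/2}$, whatever $\epsilon$ is. Changing the data of one group changes $W$ by $O(n^{-1})$. So if $W>c_1$ for some value of these data, then $W>c_1/2$ for all values. The second term is thus at most $Cn^{q/2}\pr(\cE_1,W>c_1/2)$, which is negligible. For each summand of the third term, integrate over a group containing none of $i,j,k$. This bounds the summand by $Cn^{q/2}\pr\{\cW_{ijk}(h)\}$. Now apply Lemma \ref{l3}, let $\epsilon\to0$, and then let $\alpha\to0$ using (\ref{wall}). This proves (\ref{lower}).

\emph{Step 4: conclusion.} Since $E|J-J_0|\le Cn^{-1/2}$, we may replace $|\det J_0|$ in (\ref{lower}) by $|\det J|$ inside the expectation. We have $|\det J|\,\varphi_\Sigma(Jh)=\varphi_\Lambda(h)$. When $\sv(J)\ge c_0/4$, this density is at most $Ce^{-c|h|^2}$ by (\ref{span}). The restrictions to $\cE(h)$ and to $\cB_n$ can therefore be removed at negligible cost. What remains is $\pr(T^\circ\in I)$. Averaging over $\cH$ completes the proof. \qed

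\section*{A5 Proof for Theorem 2}

For functions $\phi$ and $\psi$ of $x$, define
\[
Q_1(\phi,\psi)=\frac1n\sum_{i,j}\phi(x_i)\psi(x_j)d_{ij}(\beta),\qquad
Q_2(\phi,\psi)=\frac1n\sum_i\sum_{j\ne j'}\phi(x_i)\psi(x_j)\psi(x_{j'})d_{ij}(\beta)d_{ij'}(\beta).
\]

\begin{lemma}\label{l4}
Let $\psi=\omega^l$ with $l\in\{1,2\}$. Let $\phi$ be $\sigma^2$, $\sigma^2\omega$, or a coordinate of $\sigma^2z$ or $\dot m$. With $\kappa_1=1$ and $\kappa_2=3/2$, for $\beta\in\cB$,
\[
E\big|Q_k(\phi,\psi)-\kappa_kE_s(p\phi r_l^k)\big|\le C(n^{-1/2}+|\beta-\beta^*|)\qquad(k=1,2).
\]
\end{lemma}

\begin{proof}
By linearity in $\phi$ and scaling, it is enough to treat $\phi=1$ and affine transforms of the listed functions, with $0\le\phi,\psi\le1$.

We begin with an insertion bound. Consider any list of units that, given their predictive means, respond independently with probabilities at least $c_0$. Inserting one more unit alters only those terms of $nQ_k$ whose units lie between the second respondent to its left and the second respondent to its right, or the ends of the list. The number of such units has geometric tails. The change in $nQ_k$ therefore has a bounded second moment, uniformly in the inserted unit and the predictive means.

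By this bound and Assumption \ref{a5}(i), we may replace the sample by $n$ independent draws from $P_s$, at a cost $O(n^{-1/2})$ in mean. The Efron--Stein inequality then gives $\var(Q_k)\le C/n$. It remains to compute $EQ_k$.

Mark respondents with probability $\phi(x)$ and nonrespondents with probability $\psi(x)$, independently. The units in each term of $Q_k$ are distinct, so replacing $\phi$ and $\psi$ by the marks leaves $EQ_k$ unchanged. Each unit now consists of a predictive mean and one of four types, and its distribution is given by four subdensities.

Cut $[-C_0,C_0]$ into $O(n^{1/2})$ cells of length at most $n^{-1/2}$. Replace each subdensity by the cell averages of its version at $\beta^*$. By Assumption \ref{a5}(ii), this changes the distribution of a unit by $O(n^{-1/2}+|\beta-\beta^*|)$ in total variation. Making the replacement one unit at a time and using the insertion bound, we see that $EQ_k$ changes by the same order.

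Condition on the cell counts. Within a cell, the positions are now uniform, and the types are independent, identically distributed and independent of the positions. Let $\vartheta$ be the probability of a marked nonrespondent divided by the probability of a respondent in that cell. Given the positions of two consecutive respondents in the cell, the nonrespondents between them are independent and uniform, so each chooses either end with probability $1/2$.

Suppose first that the sequence of types is infinite in both directions. The number $K$ of marked recipients of a respondent is then a sum of two independent geometric variables with mean $\vartheta/2$. This gives $EK=\vartheta$ and $EK(K-1)=3\vartheta^2/2$. For a unit $j$ ranks from the nearer end of its cell, the finite sequence changes the expected contribution by $O(e^{-cj})$, because run lengths have geometric tails. The total error in $nEQ_k$ is $O(1)$ per cell. Hence, with bars denoting cell averages at $\beta^*$,
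\[
EQ_k=\kappa_k\int\bar\varrho_{p\phi}\,\big(\bar\varrho_{(1-p)\psi}/\bar\varrho_p\big)^k\,dt+O(n^{-1/2}+|\beta-\beta^*|).
\]
The map $(b_1,b_2,b_3)\mapsto b_1(b_2/b_3)^k$, set to zero at the origin, is Lipschitz on the convex cone $\{0\le b_1\le b_3,\ 0\le b_2\le b_3/c_0\}$. Removing the bars therefore costs $O(n^{-1/2})$, and the integral becomes $E_s(p\phi r_l^k)$.
\end{proof}

From now on, include in $\cE(h)$ the event in $\cH$ on which we conditioned in Section A2. Then $\pr\{\cE(h)^c\}\le Cn^{-1/2}$. On $\cE(h)$, replacing $\omega_i$ by $\omega(x_i)$ changes $J$, $\Sigma$, $\Delta$, $\gamma$ and $\nu$ at $\beta_h$ by at most $C\max_A|\omega_i-\omega(x_i)|$. After this replacement,
\begin{align*}
\Delta&=n^{-1}\sum_{A_M}\omega_j\dot m_j-Q_1(\dot m,\omega),\qquad
\gamma=n^{-1}\sum_{A_R}\sigma_i^2(\omega_i-f)z_i+Q_1(\sigma^2z,\omega),\\
\nu&=n^{-1}\sum_{A_R}\sigma_i^2\{(\omega_i-f)^2-f^2\}+\frac fN\sum_{i=1}^N\sigma_i^2
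+2Q_1\{\sigma^2(\omega-f),\omega\}+Q_1(\sigma^2,\omega^2)+Q_2(\sigma^2,\omega).
\end{align*}
By Lemma \ref{l4} and Assumption \ref{a5}(i), the five quantities are within $Cn^{-1/2}(1+|h|)$, in mean on $\cE(h)$, of $J_*$, $\Sigma_*=E_s(p\sigma^2zz^\T)$, $\Delta_*$, $\gamma_*=E_s\{p\sigma^2(\omega+r_1-f)z\}$ and
\[
\nu_*=E_s\big[p\sigma^2\{(\omega+r_1-f)^2+r_2+\tfrac12r_1^2-f^2\}\big]+fE(\sigma^2).
\]
For large $n$ these constants inherit the nondegeneracy bounds that hold on $\cE(h)$. The same approximation therefore holds for $\Lambda_*$, $\ell_*$ and $v_*\ge c$, defined by (\ref{lv}).

Theorem \ref{t1} and the last step of its proof give
\begin{equation}\label{mix}
\pr(T\le t)=\int_{\cB_n}E\left[1_{\cE(h)}\,\varphi_\Lambda(h)\,\Phi\left\{\frac{t-D_N-\ell(\beta_h)^\T h}{v(\beta_h)^{1/2}}\right\}\right]dh+O(n^{-1/2}).
\end{equation}
The integrand is Lipschitz in $(\Lambda,\ell,v)$ with constant $Ce^{-c|h|^2}$, uniformly in $t$ and $D_N$. Substituting $(\Lambda_*,\ell_*,v_*)$, and then removing $\cE(h)$ and $\cB_n$, costs $O(n^{-1/2})$. The result is $\pr(D_N+V^{1/2}Z\le t)$, where
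\[
V=v_*+\ell_*^\T\Lambda_*\ell_*=\nu_*+2\Delta_*^\T J_*^{-1}\gamma_*+\Delta_*^\T\Lambda_*\Delta_* .
\]
This equals (\ref{V}). Convolution does not increase the Kolmogorov distance, so (\ref{BE}) follows.

Under simple random sampling, given $A$,
\[
n^{1/2}D_N=(1-f)\sum_{i\in A}(m_i-Em)-f\sum_{i\notin A}(m_i-Em).
\]
Under Poisson sampling, $n^{1/2}D_N=\sum_{i=1}^N\{1(i\in A)\omega_i-f\}m_i$. In both cases $D_N$ is a sum of independent centered terms, its variance is the stated $V^m$, and the third absolute moments of the terms sum to $O(n^{-1/2})$. Since $V\ge c$, Lindeberg's argument applied to $x\mapsto\Phi\{(t-x)/V^{1/2}\}$ gives (\ref{BE}) without $\rho_n$. \qed

\section*{A6 Proof for Proposition 1}

Theorem \ref{t1} applies through Assumption \ref{a4}(a), with $\beta^*=0$ and $D_N=0$, so (\ref{mix}) holds. Fix $h=(h_0,h_1,h_2)$ such that $(h_1,h_2)\ne0$ has direction $\theta$. For every $n$, the donors at $\beta_h$ are those obtained by matching on $\theta^\T x$. The subdensities of this variable are piecewise polynomial. Lemma \ref{l4} therefore applies with $\theta^\T x$ as a fixed matching variable, with a constant that may depend on $\theta$, and with $r_1=r_2=1/p_\theta-1$.

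By symmetry, $J_*=\Sigma_*$ is diagonal with first entry $E(p)$. The symmetry $x\mapsto-x$ also gives $\Delta_*=0$ and $\gamma_*=\ell_*=(1,0,0)^\T$. Moreover,
\[
\nu_*=E\{p_\theta(p_\theta^{-2}+r_1+r_1^2/2)\}=w(\theta),\qquad v_*=w(\theta)-1/E(p).
\]
By dominated convergence in (\ref{mix}), $T$ converges in distribution to $H_0+\{w(\Theta)-1/E(p)\}^{1/2}Z$. Here $(H_0,H_1,H_2)\sim\N(0,J_*^{-1})$, and $\Theta$ is the direction of $(H_1,H_2)$. Since $H_0\sim\N\{0,1/E(p)\}$ is independent of $\Theta$, the limit has the stated form.

The subdensities of $\theta^\T x$ are continuous in $\theta$ as elements of $L^1$, so $w$ is continuous. Jensen's inequality gives $w(1,0)>w(0,1)$. Since $\Theta$ has full support, $w(\Theta)$ is not constant. The kurtosis of the limit is therefore $3E\{w(\Theta)^2\}/\{Ew(\Theta)\}^2>3$. \qed

\section*{References}

\begin{list}{}{\leftmargin 0.5cm \itemindent -0.5cm \itemsep 0pt}
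\item Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 235--267.
\item Abadie, A. and Imbens, G. W. (2016). Matching on the estimated propensity score. \emph{Econometrica} 84, 781--807.
\item Almudevar, A., Field, C. and Robinson, J. (2000). The density of multivariate M-estimates. \emph{Ann. Statist.} 28, 275--297.
\item Andreou, E. and Werker, B. J. M. (2012). An alternative asymptotic analysis of residual-based statistics. \emph{Rev. Econ. Stat.} 94, 88--99.
\item Bartlett, M. S. (1938). The characteristic function of a conditional statistic. \emph{J. London Math. Soc.} 13, 62--67.
\item Chen, J. and Shao, J. (2000). Nearest neighbor imputation for survey data. \emph{J. Off. Stat.} 16, 113--131.
\item Chen, S. and Han, F. (2024). Limit theorems of matching estimators with a fixed number of matches. arXiv:2411.05758.
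\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.
\item Galvao, A. F., Hounyo, U. and Lu, L. (2026). Quantile treatment effects by propensity score matching. arXiv:2612.14032.
\item G\"otze, F. and Hipp, C. (1983). Asymptotic expansions for sums of weakly dependent random vectors. \emph{Z. Wahrsch. Verw. Gebiete} 64, 211--239.
\item He, Y. and Han, F. (2023). On propensity score matching with a diverging number of matches. arXiv:2310.14142.
\item Klein, T., Lagnoux, A. and Petit, P. (2019). A conditional Berry--Esseen inequality. arXiv:1901.09911.
\item Little, R. J. A. (1988). Missing-data adjustments in large surveys. \emph{J. Bus. Econ. Stat.} 6, 287--296.
\item Liu, Z., Li, P. and Wu, C. (2026). Bias and variance of nearest-neighbour mass imputation estimators for integrating probability and nonprobability samples. arXiv:2612.29607.
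\item Rubin, D. B. (1986). Statistical matching using file concatenation with adjusted weights and multiple imputations. \emph{J. Bus. Econ. Stat.} 4, 87--94.
\item Shi, Z., Bhattacharjee, C., Balasubramanian, K. and Polonik, W. (2024). Gaussian and bootstrap approximation for matching-based average treatment effect estimators. arXiv:2412.17181.
\item Skovgaard, I. M. (1990). On the density of minimum contrast estimators. \emph{Ann. Statist.} 18, 779--789.
\item Ulloa-P\'erez, E., Carone, M. and Luedtke, A. (2024). Propensity score augmentation in matching-based estimation of causal effects. arXiv:2409.19230.
\item Yang, S. and Kim, J. K. (2017). Predictive mean matching imputation in survey sampling. arXiv:1703.10256.
\item Yang, S. and Kim, J. K. (2020). Asymptotic theory and inference of predictive mean matching imputation using a superpopulation model framework. \emph{Scand. J. Stat.} 47, 839--861.
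\end{list}

\end{document}
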